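\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\bc}{\mathbf c}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bS}{\mathbf S}

\begin{document}
\title{Faster Algorithms for Constructing Optimal Binary AIFV-$m$ Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary AIFV-$m$ code compresses a source by switching among $m$ code trees. For $n$ symbols with $b$-bit probabilities, Golin, Hosseini Dolatabadi and Zamani construct an optimal AIFV-$3$ code in $O(n^5b^2)$ time. For general fixed $m\ge3$, the known constructions repeatedly run an $O(n^{m+2})$ time dynamic program.

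Our first result is a deterministic construction that takes $O(n^{m+1}b\log^{m-3}n)$ time for every fixed $m\ge3$, and so $O(n^4b)$ time for AIFV-$3$ codes. It does not use the Ellipsoid method.

Our second result is a randomized exact construction for $n\ge2^m$ whose running time has no factor $n^m$. It depends instead on the ratio $\rho$ of the largest probability to the smallest. For an absolute constant $c>0$, it takes $n\,b^{O(1)}$ time whenever $m\le c\log n$ and $\rho\le n^{c/\log\log\log n}$.
\end{abstract}

\section{Introduction}

Throughout, $m\ge3$ and $n$ are integers and logarithms have base $2$. We write $[m]=\{0,\ldots,m-1\}$ and $\langle n\rangle=\{1,\ldots,n\}$.

A memoryless source emits the symbols $1,\ldots,n$ with probabilities $p_1\ge\cdots\ge p_n>0$, all multiples of $2^{-b}$. Thus $n\le2^b$. A Huffman code for the source consists of one tree. An Almost Instantaneous Fixed to Variable (AIFV-$m$) code \cite{YTH,HYH} has $m$ trees and allows a bounded decoding delay, and in return it can have smaller redundancy.

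Optimal AIFV-$m$ codes were first built by an iterative method for minimum cost Markov chains \cite{IY,FIY}. Golin and Harb \cite{GH} gave a polynomial time binary search for $m=2$. Golin and Patupat \cite{GP} obtained polynomial time for every fixed $m$ through the Ellipsoid method. Golin, Hosseini Dolatabadi and Zamani \cite{GHZ} proved that the iterative method terminates. For $m=3$ they also replaced the Ellipsoid method by nested binary searches, with total time $O(n^5b^2)$.

All of these methods repeatedly solve a \emph{local problem}: given a vector $\x$ of penalties, find the best tree of each type. Iwata and Yamamoto \cite{IY} solve it for $\x\in[0,1]^{m-1}$ in $O(n^{2m+1})$ time. For $m\ge3$, the best published bound we know is the $O(n^{m+2})$ of \cite{GPdp}.

We prove two results. The first holds for all sources. In it, time counts arithmetic operations and comparisons on $O(b)$-bit numbers.

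\begin{theorem}\label{thm:one}
For every fixed $m\ge3$, an optimal binary AIFV-$m$ code can be constructed deterministically in $O(n^{m+1}b\log^{m-3}n)$ time. In particular, an optimal AIFV-$3$ code can be constructed in $O(n^4b)$ time.
\end{theorem}

For $m=3$ this saves a factor $nb$ over \cite{GHZ}. When $b\log^{m-3}n=o(n)$, the bound for the whole construction is below the earlier bound for a single local problem. The main new step is a near-linear algorithm for min-plus convolution with a separable convex kernel under order constraints (Lemmas \ref{lem:tube} and \ref{lem:conv}).

The second result lets $m$ grow with $n$.

\begin{theorem}\label{thm:two}
Let $m\ge3$, $n\ge2^m$, $\rho=p_1/p_n$ and $L=2+\log\rho$. A randomized algorithm constructs an optimal binary AIFV-$m$ code, with probability at least $2/3$, in time
\[
\bigl(n+3^m(\log 2L)^{O(L)}\bigr)\,b^{O(1)}.
\]
All implied constants are absolute.
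\end{theorem}

For a small absolute $c>0$, this is $n\,b^{O(1)}$ when $m\le c\log n$ and $\rho\le n^{c/\log\log\log n}$. If $b=O(\log n)$, it is $n^{O(\log\log\log n)}$ for all $m\le\log n$. The proof shows that the local problem needs only $O(L)$ integer variables, whatever the value of $m$. It then invokes the integer programming algorithm of Reis and Rothvoss \cite{RR}, so we make no claim of practicality. For fixed $m$ and large $\rho$, Theorem \ref{thm:one} is the better bound. Neither algorithm is strongly polynomial.

\subsection{AIFV-$m$ Codes as Markov Chains}

We use the definition of \cite{HYH} in the form given in \cite{GHZ}. Nodes of a binary tree are identified with binary words.

\begin{definition}
A \emph{code tree} is a finite binary tree with the following kinds of nodes.
\begin{itemize}
\item A \emph{complete} node has two children.
\item An \emph{intermediate-$0$} node has only a $0$-child, and an \emph{intermediate-$1$} node has only a $1$-child.
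\item A \emph{master} $v$ has a degree $d\in[m]$. If $d=0$, it is a leaf. If $d\ge1$, its only child is $v0$, the nodes $v0,\ldots,v0^d$ (its \emph{chain}) are intermediate-$0$ nodes, and $v0^{d+1}$ is not.
\end{itemize}
The symbols are assigned bijectively to the masters. Every code tree has \emph{type} $0$. It has type $k\in\langle m-1\rangle$ if $0^k$ is an intermediate-$1$ node. An \emph{AIFV-$m$ code} is a tuple $\bS=(S_0,\ldots,S_{m-1})$ in which $S_k$ has type $k$.
\end{definition}

Let $\ell(S)$ be the expected depth of a symbol in $S$, and let $q_d(S)$ be the total probability on its masters of degree $d$. After using a master of degree $d$, the encoder moves to $S_d$. A code is therefore a Markov chain with transition probabilities $q_d(S_k)$. Every tree has a leaf, so $q_0(S)\ge2^{-b}$ and the stationary distribution $\pi$ is unique. A code is \emph{optimal} if it minimizes $\mathrm{cost}(\bS)=\sum_k\pi_k\ell(S_k)$.

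For $k\ge1$, the \emph{spine} of a type-$k$ tree is the list of nodes $0^t$, $0\le t\le k$, together with their kinds. The \emph{roots} are the $1$-children of spine nodes. For $k=0$, the spine is empty and the only root is the root of the tree. There are at most $3^k$ spines. Each has at most $m$ roots, all of depth at most $m$. The chain of a spine master lies inside the spine.

A tree is \emph{reduced} if every intermediate node off the spine belongs to the chain of a master. Contracting all other intermediate nodes off the spine preserves the type and all degrees, and it increases no depth. We may therefore restrict $S_k$ to the set $\mathbb S_k$ of reduced type-$k$ trees. These have depth at most $mn$, so $\mathbb S_k$ is finite.

For fixed $m$, the case $n<2^m$ is solved by trying $O(1)$ codes. \emph{From now on $n\ge2^m$}, which gives $m\le b$.

\subsection{The Markov Chain Polytope}

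The following functions come from \cite{GP}. The polytope studied there is the region between height $0$ and the graph of $h$.

\begin{definition}
Let $\x\in\R^{m-1}$ and put $x_0=0$. A master of depth $\lambda$ and degree $d$ has \emph{price} $\lambda+x_d$. The \emph{value} of a tree $S$ is the expected price of a symbol, namely $\ell(S)+\sum_dq_d(S)x_d$. Set
\begin{align*}
f_k(\x,S)&=\ell(S)+\textstyle\sum_dq_d(S)x_d-x_k,\\
g_k(\x)&=\min_{S\in\mathbb S_k}f_k(\x,S),\qquad h(\x)=\min_{k\in[m]}g_k(\x).
\end{align*}
Let $S_k(\x)$ be any tree attaining $g_k(\x)$. The \emph{local problem} is to find $\bS(\x)=(S_0(\x),\ldots,S_{m-1}(\x))$.
\end{definition}

\begin{proposition}\label{prop:known}
(i) \cite[Lemma 3.1]{GP} For every code, the $m$ equations $f_k(\x,S_k)=y$ have a unique solution $(\x,y)$.

(ii) \cite[Corollary 2]{GHZ} There is a unique $\x^*$ at which $g_0,\ldots,g_{m-1}$ take a common value $y^*$.
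\end{proposition}

By stationarity, every code and every $\x$ satisfy
\begin{equation}\label{eq:cost}
\mathrm{cost}(\bS)=\textstyle\sum_k\pi_kf_k(\x,S_k)\ge h(\x).
\end{equation}
Equality holds for $\bS(\x^*)$ at $\x^*$. Hence $y^*$ is both the optimal cost and the maximum of $h$.

\section{The Search Algorithm}

Both of our solvers for the local problem work on the simplex
\[
\Delta=\{\x: 1\ge x_1\ge x_2\ge\cdots\ge x_{m-1}\ge0\}.
\]
We first show that this region is large enough.

Call the complete nodes and masters off the spine \emph{essential}. In a reduced tree, an essential node $v$ that is not a root has an \emph{essential parent}. This is either a complete node one level above $v$, or a master of degree $d\ge1$ that is $d+1$ levels above $v$.

To \emph{detach} such a node $v$, delete its subtree and repair the parent. If the parent is complete, move the subtree of its other child up into its place. If the parent is a master, make it a leaf. The result is a reduced tree on fewer symbols with the same spine. If $\x\ge0$, no remaining symbol rises in price.

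The next proof relocates a deep leaf, a device used for $m=2$ in \cite{GH}. The conclusion strengthens the bound $\x^*\in[0,1]^{m-1}$ of \cite{GP}.

\begin{lemma}\label{lem:order}
$\x^*\in\Delta$.
\end{lemma}
\begin{proof}
Let $\Phi_k$ be the least value of a tree in $\mathbb S_k$ at $\x^*$. Then $x_k^*=\Phi_k-\Phi_0$. A type-$k$ tree also has type $0$, and reducing it as such does not increase its value. Thus $\Phi_0\le\Phi_k$, that is, $\x^*\ge0$.

Now let $k\le m-2$ and take a tree in $\mathbb S_k$ of value $\Phi_k$. Since $n\ge2^m$, it has a leaf $v$ of depth at least $m$. Roots have depth at most $k+1<m$, so we can detach $v$.

If $k\ge1$, add an intermediate-$1$ node $0^{k+1}$, and put the symbol of $v$ on a new leaf $0^{k+1}1$ of depth $k+2\le m$. The node $0^k$ becomes complete, which changes no degree. The new tree has type $k+1$ and no price has risen, so $\Phi_{k+1}\le\Phi_k$.

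If $k=0$, start a new tree with a complete root. Hang the remaining tree at node $1$, and put the symbol of $v$ on a leaf $01$. This tree has type $1$ and each price has risen by at most $1$, so $\Phi_1\le\Phi_0+1$.
\end{proof}

The function $h$ may have maximizers other than $\x^*$, so we tilt it. Set
\[
\eta=\frac{2^{-b}}{2m},\qquad\delta=\frac{2^{-mb}}{m!},\qquad\varepsilon=\frac{\eta\delta}{2m},
\]
and let $H(\x)=h(\x)+\eta\sum_jx_j$. Algorithm \ref{alg:search} approximately maximizes $H$ by the method of simplices of Yamnitsky and Levin \cite{YL}. We round its stretch factors to keep the numbers short.

\begin{algorithm}[t]
\caption{Search for an optimal code}\label{alg:search}
\begin{algorithmic}[1]
\Require A solver for the local problem on $\Delta$
\State $\bv_0,\ldots,\bv_{m-1}\gets$ the vertices of $\Delta$
\For{$\lceil16m^3\log(1/\varepsilon)\rceil$ rounds}
\State $\bc\gets(\bv_0+\cdots+\bv_{m-1})/m$
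\If{$\bc\in\Delta$}
\State find $\bS(\bc)$, $H(\bc)$, and $k$ with $g_k(\bc)=h(\bc)$
\State $\bu\gets$ gradient of $f_k(\x,S_k(\bc))+\eta\sum_jx_j$
\Else
\State $\bu\gets$ inward normal of an inequality of $\Delta$ that $\bc$ violates
\EndIf
\State renumber so that $\bv_0$ maximizes $\bu\cdot\bv_i$
\For{$i\in\langle m-1\rangle$}
\State $\tau_i\gets\bigl(\bu\cdot(\bv_i-\bc)\bigr)/\bigl(\bu\cdot(\bv_0-\bc)\bigr)$
\State $\theta_i\gets(1-\frac{\tau_i}{4m^2})^{-1}$, rounded up to $\frac1{32m^3}\Z$
\State $\bv_i\gets\bv_0+\theta_i(\bv_i-\bv_0)$
\EndFor
\EndFor
\State \Return $\bS(\bc)$ for the evaluated $\bc$ with largest $H(\bc)$
\end{algorithmic}
\end{algorithm}

The vector $\bu$ is never zero. Indeed, the gradient has positive entries if $k=0$, and its $k$th entry is at most $\eta-2^{-b}<0$ if $k\ge1$. The simplex stays full dimensional because every $\theta_i$ is positive. Hence $\bu\cdot(\bv_0-\bc)>0$.

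\section{Proof of Correctness of Algorithm \ref{alg:search}}

The first lemma says that $H$ has a sharp maximum at $\x^*$. It rests on the estimate behind \cite[Lemma 1]{GHZ}.

\begin{lemma}\label{lem:sharp}
For all $\x$, $H(\x^*)-H(\x)\ge\eta\|\x-\x^*\|_1$.
\end{lemma}
\begin{proof}
Put $e=y^*-h(\x)\ge0$ and $\z=\x-\x^*$. Let $z_k$ be the largest entry of $\z$ and let $S=S_k(\x^*)$. If $z_k>0$, then
\[
y^*-e\le f_k(\x,S)=y^*+\sum_{j\ge1}q_j(S)z_j-z_k\le y^*-q_0(S)z_k.
\]
So every entry of $\z$ is at most $2^be$, and $-\sum_jz_j\ge\|\z\|_1-2m2^be$. Therefore
\[
H(\x^*)-H(\x)=e-\eta\textstyle\sum_jz_j\ge\eta\|\z\|_1.\qedhere
\]
\end{proof}

The next lemma extends \cite[Lemma 8]{GHZ} to all $m$. The one after it is the volume estimate of \cite{YL}, adjusted for our rounding. Both are proved in the appendix.

\begin{lemma}\label{lem:round}
If $\|\x-\x^*\|_1<\delta$, then $\bS(\x)$ is optimal.
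\end{lemma}

\begin{lemma}\label{lem:vol}
In each round, the new simplex contains every point $\z$ of the old one with $\bu\cdot(\z-\bc)\ge0$. The volume is multiplied by at most $\exp(-1/(16m^2))$.
\end{lemma}

\begin{proposition}\label{prop:search}
Algorithm \ref{alg:search} returns an optimal code after $O(m^4b)$ rounds. Each query point can be written with numerators and a common denominator of $O(m^4b\log m)$ bits.
\end{proposition}
\begin{proof}
Let $\Delta'=\x^*+\varepsilon(\Delta-\x^*)$. By Lemma \ref{lem:order}, $\Delta'\subseteq\Delta$. The affine pieces of $H$ have partial derivatives in $[-2,2]$, so every $\z\in\Delta'$ satisfies
\[
H(\z)\ge H(\x^*)-2\varepsilon(m-1)>H(\x^*)-\eta\delta.
\]

By Lemma \ref{lem:vol}, the final simplex has volume at most $\varepsilon^m\mathrm{vol}(\Delta)<\mathrm{vol}(\Delta')$. Some $\z\in\Delta'$ is therefore lost in some round, and in that round $\bu\cdot(\z-\bc)<0$. Since $\z\in\Delta$, this forces $\bc\in\Delta$. Then $H(\z)\le H(\bc)+\bu\cdot(\z-\bc)<H(\bc)$.

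The best evaluated point thus has $H$-value above $H(\x^*)-\eta\delta$. By Lemmas \ref{lem:sharp} and \ref{lem:round}, the output is optimal.

The number of rounds is $O(m^4b)$ because $\log(1/\varepsilon)=O(mb)$. Each round multiplies the common denominator of the vertices by $32m^3$. It multiplies their largest absolute coordinate by at most $3$, since $0<\theta_i\le2$.
\end{proof}

\section{A Faster Algorithm for Fixed $m$}

In this section $m$ is fixed and $\x\in\Delta$. We use the usual top-down table for coding problems \cite{GR,IY,GPdp}, which has $O(n^{m+1})$ entries. Our task is to fill it in time nearly linear in its size.

\subsection{The Recurrence}

Let $W(t)=\sum_{s>t}p_s$ for integers $t\ge0$, and let $W(t)=1-t$ for $t<0$. This function is convex and nonnegative. Put $\gamma_1=1-x_1$, $\gamma_d=x_{d-1}-x_d$ for $1<d<m$, and $\gamma_m=x_{m-1}$. These numbers are nonnegative and sum to $1$.

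A \emph{signature} is a pair $(i;\br)$ with $\br=(r_0,\ldots,r_{m-1})$ and all entries nonnegative integers. Write $|\br|=\sum_jr_j$. A \emph{forest} for $(i;\br)$ has, for each $j$, exactly $r_j$ reduced type-$0$ trees rooted at depth $j$. Together these trees carry the symbols $i+1,\ldots,n$. Its value is the sum of probability times price over those symbols.

Let $V(i;\br)$ be the least value of such a forest, or $\infty$ if none exists. Then $V(n;\mathbf0)=0$. Every other finite entry has $1\le|\br|\le n-i$. Every forest has value at most $mn$.

\begin{lemma}\label{lem:rec}
For $1\le|\br|\le n-i$, the entry $V(i;\br)$ is the minimum of the following.
\begin{enumerate}
\item[(a)] $V(i;r_0-1,r_1+2,r_2,\ldots,r_{m-1})$, if $r_0\ge1$.
\item[(b)] $V(i+1;r_0-1,r_1,\ldots,r_{m-1})$, if $r_0\ge1$.
\item[(c)] $\sum_{d=1}^m\gamma_dW(t_d)+V(i+r_0;\br')$, over all integers $a_1,\ldots,a_{m-1}\ge0$ with sum $r_0$. Here $t_d=i+\sum_{e\ge d}a_e$ and
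\[
\br'=(r_1,\,r_2+a_1,\ldots,r_{m-1}+a_{m-2},\,a_{m-1}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In an optimal forest we may assign the symbols in order of nondecreasing price, breaking ties as we like. If some node of depth $0$ is complete, deleting it gives (a). If some node of depth $0$ is a leaf, it has price $0$ and may be assumed to carry symbol $i+1$. Deleting it gives (b).

Otherwise let $a_d$ count the masters of depth $0$ and degree $d\ge1$. All deeper masters have price at least $1$, and $\x\in\Delta$. So we may assume that these $a_d$ masters carry the symbols $s$ with $t_{d+1}<s\le t_d$. Delete them and their chains, and raise the rest of the forest by one level. This leaves a forest for $(i+r_0;\br')$.

In $\sum_d\gamma_dW(t_d)$, the coefficient of such a $p_s$ is $\gamma_{d+1}+\cdots+\gamma_m=x_d$, which is its price. The coefficient of $p_s$ for $s>t_1$ is $1$, which pays for the level removed. This gives (c).

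Conversely, each of the three operations can be reversed. So every finite option is the value of a forest for $(i;\br)$.
\end{proof}

Only (c) is expensive. We will evaluate it for many signatures at once.

\subsection{Convolution Under Order Constraints}

Fix $D\ge1$. Let $\phi_1,\ldots,\phi_D:\Z\to\R$ be convex functions that can be evaluated in constant time. For an arbitrary real table $U$ and $X,Y\in\Z^D$, put
\[
K(X,Y)=U(Y)+\textstyle\sum_{j=1}^D\phi_j(Y_j-X_j).
\]
Write $\preceq$ for the coordinatewise order. If $X\preceq X'$ and $Y\preceq Y'$, convexity gives the Monge inequality
\begin{equation}\label{eq:monge}
K(X,Y)+K(X',Y')\le K(X,Y')+K(X',Y).
\end{equation}

The SMAWK algorithm \cite{SMAWK} finds the leftmost row minima of a $B\times B'$ Monge matrix with $O(B+B')$ operations and entry evaluations. It was applied to coding with unequal letter costs in \cite{BGLR}. On boxes, $K$ can be minimized one coordinate at a time, as in distance transforms \cite{FH}. Order constraints lead instead to thin slanted regions, whose bounding boxes are too large for that method.

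\begin{definition}
Let $s_0,\ldots,s_{D-1}$ be powers of two, with $s_0\ge s_j$ for all $j$. A \emph{tube} of shape $(s_0,\ldots,s_{D-1})$ is a set
\[
\{X\in\Z^D: X_1\in J_0,\ X_{j+1}-X_j\in J_j\ (1\le j<D)\},
\]
where each $J_j$ is an interval of $s_j$ integers. It has $\prod_js_j$ points.
\end{definition}

\begin{lemma}\label{lem:tube}
Let $\mathcal X,\mathcal Y$ be tubes of the same shape. In total time $O(|\mathcal X|)$ one can find, for every $X\in\mathcal X$, a minimizer of $K(X,\cdot)$ on $\mathcal Y$.
\end{lemma}
\begin{proof}
We use induction on $D$. For $D=1$, apply SMAWK. For $D\ge2$, choose $k\ge1$ so that $s=s_k$ is the largest of $s_1,\ldots,s_{D-1}$. Cut each tube, by its first coordinate, into $B=s_0/s$ consecutive \emph{blocks} of shape $(s,s_1,\ldots,s_{D-1})$. Each block has $P=|\mathcal X|/B$ points.

\emph{One pair of blocks takes $O(P)$ time.} Within a block, coordinate $k+1$ ranges over an interval of at most $(k+1)s\le2^Ds$ integers. So the block lies in the product of two tubes. The first uses coordinates $1,\ldots,k$ and has shape $(s,s_1,\ldots,s_{k-1})$. The second uses the other coordinates and has shape $(2^Ds,s_{k+1},\ldots,s_{D-1})$. Because $s_k=s$, the product has $2^DP$ points.

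Enlarge the two blocks to such products $\mathcal X'\times\mathcal X''$ and $\mathcal Y'\times\mathcal Y''$. On the added points, give $U$ a value so large that they are never minimizers. For each fixed $Y''$, minimize over $Y'$ for all $X'$, using $\phi_1,\ldots,\phi_k$. Then, for each fixed $X'$, minimize the resulting table over $Y''$ for all $X''$, using the other $\phi_j$. By induction, each pass takes $O(P)$ time.

\emph{Only $O(B)$ pairs of blocks are needed.} Any two points $X,\tilde X$ of a tube satisfy
\[
\tilde X_j-X_j\ge\tilde X_1-X_1-(D-1)s\quad\text{for all }j.
\]
So $X\preceq\tilde X$ whenever $\tilde X$ lies at least $D$ blocks after $X$. Split the blocks of each tube into $D$ classes by their index modulo $D$. We treat the $D^2$ pairs of classes separately and keep the best answer for each $X$.

Fix two nonempty classes, with blocks $\mathcal X_1,\mathcal X_2,\ldots$ and $\mathcal Y_1,\mathcal Y_2,\ldots$ in order. Put $\bar K(X,\beta)=\min_{Y\in\mathcal Y_\beta}K(X,Y)$. For $X\preceq\tilde X$ and $\beta<\beta'$,
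\[
\bar K(X,\beta)+\bar K(\tilde X,\beta')\le\bar K(X,\beta')+\bar K(\tilde X,\beta).
\]
To see this, apply \eqref{eq:monge} to the two minimizers on the right. It follows that the least minimizer $\beta(X)$ of $\bar K(X,\cdot)$ satisfies $\beta(X)\le\beta(\tilde X)$.

Choose one point $X^\alpha$ in each $\mathcal X_\alpha$. The matrix $\bar K(X^\alpha,\beta)$ is Monge, and each entry costs $O(P)$ time. So SMAWK finds all $\beta(X^\alpha)$ in $O(BP)$ time. Every $X\in\mathcal X_\alpha$ has
\[
\beta(X^{\alpha-1})\le\beta(X)\le\beta(X^{\alpha+1}),
\]
where a missing bound is replaced by the first or last index. Summing over $\alpha$ leaves at most $3B$ pairs of blocks. The total time is $O(BP)=O(|\mathcal X|)$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\mathcal B=\{-n,\ldots,n\}^D$. In total time $O(n^D\log^{D-1}n)$ one can find, for every $X\in\mathcal B$, a minimizer of $K(X,Y)$ over the $Y\in\mathcal B$ with
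\begin{equation}\label{eq:ord}
Y_1-X_1\ge Y_2-X_2\ge\cdots\ge Y_D-X_D.
\end{equation}
\end{lemma}
\begin{proof}
Choose an interval $J\supseteq\{-2n,\ldots,2n\}$ whose size $N=O(n)$ is a power of two. The tube with all $J_j=J$ contains $\mathcal B$. Extend $U$ to it by a large value. Since $Y=X$ satisfies \eqref{eq:ord}, the added points are never minimizers for $X\in\mathcal B$.

The $j$th inequality of \eqref{eq:ord} says that $(X_{j+1}-X_j,\,Y_{j+1}-Y_j)$ lies in the triangle $\{(u,w)\in J^2:u\ge w\}$. Repeated halving, as in dominance searching \cite{Bentley}, partitions this triangle into squares. There are $2^{t-1}$ squares of side $N/2^t$ for each $1\le t\le\log N$, and $N$ single points on the diagonal. The sides sum to $O(N\log N)$.

A choice of one square for each $j<D$, with sides $s_1,\ldots,s_{D-1}$, defines two tubes of shape $(N,s_1,\ldots,s_{D-1})$. All pairs $(X,Y)$ from these tubes satisfy \eqref{eq:ord}, and every pair satisfying \eqref{eq:ord} arises from some choice. Apply Lemma \ref{lem:tube} to each choice. The total time is $O(N(N\log N)^{D-1})$.
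\end{proof}

\subsection{Filling the Table}

As in \cite{GHdp} for $m=2$, we group signatures by quantities that a transition preserves.

\begin{lemma}\label{lem:local}
For $\x\in\Delta$, the local problem can be solved in $O(n^{m+1}\log^{m-3}n)$ time.
\end{lemma}
\begin{proof}
Fix $i',u,\nu\in\{0,\ldots,n\}$. The \emph{sources} of this group are the signatures $(i;\br)$ with $r_0\ge1$, $i+r_0=i'$, $r_1=u$ and $|\br|=\nu$. Its \emph{targets} are the signatures $(i';\br')$ with $r'_0=u$ and $|\br'|=\nu$. Option (c) takes each source to targets of the same group.

For $2\le d\le m-1$, set
\[
X_d=\textstyle\sum_{e>d}r_e-i,\qquad Y_d=\sum_{e\ge d}r'_e.
\]
Within the group, $X$ determines the source and $Y$ determines the target. A source and a target force $a_d=r'_d-r_{d+1}$, where $r_m=0$. These $a_d$ sum to $r_0$, and
\[
t_1=i',\qquad t_d=Y_d-X_d\ \ (1<d<m),\qquad t_m=i.
\]
The condition $a_{m-1}\ge0$ holds automatically. The other conditions $a_d\ge0$ say that $i'\ge t_2\ge\cdots\ge t_{m-1}$.

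Let $\Omega=mn+1$. Let $U(Y)$ be the entry of $V$ at the target given by $Y$, or $\Omega$ if there is no such target or the entry is infinite. Take $\phi_d=\gamma_dW$ for $2\le d\le m-1$, and add the convex penalty $\Omega\max(0,t-i')$ to $\phi_2(t)$.

Consider a source $X$ and a $Y$ with $t_2\ge\cdots\ge t_{m-1}$. Then $K(X,Y)<\Omega$ exactly when they describe a finite option in (c). In that case the option equals $K(X,Y)+\gamma_1W(i')+\gamma_mW(i)$. So Lemma \ref{lem:conv}, with $D=m-2$, evaluates (c) for all sources of the group in $O(n^{m-2}\log^{m-3}n)$ time. There are $O(n^3)$ groups.

Fill $V$ in order of decreasing $i$, and process the groups with parameter $i'$ as soon as layer $i'$ is finished. When layer $i$ is reached, option (b) is known, and so is option (c) for $r_0\ge1$. The remaining options refer to at most one entry in the same layer. Option (a) increases $|\br|$, while option (c) with $r_0=0$ preserves $|\br|$ and decreases $\sum_jjr_j$. These references are acyclic and take constant time per entry.

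Finally, fix $k$. Enumerate the $O(1)$ ways to choose the spine and the kinds and degrees of all essential nodes of depth less than $m$. Suppose a choice has $i$ masters of depth less than $m$. Their prices are at most $m$ and all other prices are at least $m$, so they receive the symbols $1,\ldots,i$ in order of price.

The subtrees still to be chosen start at depths $m,\ldots,2m-1$. If $r_j$ of them start at depth $m+j$, the best completion adds $mW(i)+V(i;\br)$ to the value. Taking the best choice and following the stored minimizers gives $S_k(\x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Run Algorithm \ref{alg:search} with the solver of Lemma \ref{lem:local}. By Proposition \ref{prop:search} there are $O(b)$ calls. Within a call, all numbers have magnitude $n^{O(1)}$ and a common denominator of $O(b)$ bits. Since $n\le2^b$, they have $O(b)$ bits.
\end{proof}

\section{An Algorithm for Growing $m$}

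We now let $m$ vary, so implied constants are absolute. Fix $k\in[m]$ and a point $\x\in\Delta$ with $b^{O(1)}$ bits. Recall that $m\le b$ and $L\le b+2$. We tabulate $W(0),\ldots,W(n)$ once, and extend $W$ to real arguments by linear interpolation.

The first step is to show that only $O(L)$ levels of the tree involve a choice.

\begin{lemma}\label{lem:levels}
In $\rho^2b^{O(1)}$ time one can list $O(b\rho^2)$ sets $A$ of depths, each with $|A|=O(L)$, $\min A\le m+b$ and $\max A=2^{O(b)}$, such that one of them has the following property. In $S_k(\x)$, every essential node of depth less than $\min A$ is complete, and every other essential node has its depth in $A$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

Fix a listed set $A$ and a spine, with $r_\lambda$ roots at depth $\lambda$. For $\lambda\in A$, introduce nonnegative variables that count essential nodes of depth $\lambda$. The variable $C_\lambda\le n$ counts complete nodes, $M_\lambda$ counts masters, and $a_{\lambda,d}$ counts masters of degree $d$.

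Outside $A$ these quantities are constants. We put $M_\lambda=a_{\lambda,d}=0$ there. We put $C_\lambda=r_\lambda+2C_{\lambda-1}$ for $0\le\lambda<\min A$, and $C_\lambda=0$ for all other $\lambda\notin A$. For every $\lambda\ge0$ we require
\begin{align}
M_\lambda&=\textstyle\sum_{d\in[m]}a_{\lambda,d},\label{eq:M}\\
M_\lambda+C_\lambda&=r_\lambda+2C_{\lambda-1}+\textstyle\sum_{d\ge1}a_{\lambda-d-1,d}.\label{eq:bal}
\end{align}
Only $b^{O(1)}$ of these equations are nontrivial.

A \emph{place} is a pair $(\lambda,d)\in A\times[m]$ or a spine master. Its \emph{load} is $a_{\lambda,d}$ or $1$, respectively. We require the loads to sum to $n$.

Sort the places by depth, and within each depth by price. As $\x\in[0,1]^{m-1}$, the prices then satisfy $z_1\le z_2\le\cdots$. Put $z_0=0$, let $T_j$ be the total load of the first $j$ places, and define
\[
F(a)=\textstyle\sum_{j\ge1}(z_j-z_{j-1})\,W(T_{j-1}).
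\]
This function is convex. It is the value obtained by \emph{pouring} the symbols $1,\ldots,n$, in that order, into the places, splitting a symbol where necessary. No fractional assignment with the same loads has smaller value, because it must put probability at least $W(T_{j-1})$ on the places from $j$ onward.

An integral solution describes a reduced tree of value $F(a)$. Indeed, the tree can be built level by level, since the right side of \eqref{eq:bal} counts the positions to be filled at depth $\lambda$. Conversely, for the right spine and set $A$, the counts of $S_k(\x)$ form a solution. The next lemma shows that the $a_{\lambda,d}$ need not be constrained to be integers.

\begin{lemma}\label{lem:integral}
Fix integer values of $M$ and $C$ for which the constraints have a real solution $a$. Then the minimizers of $F$ form a polytope with integral vertices.
\end{lemma}
\begin{proof}
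By \eqref{eq:M}, the total load at each depth is a fixed integer. So pouring places each symbol $s$ entirely at one depth $\lambda(s)$, which does not depend on $a$.

Let $\mathcal Q$ be the polytope of fractional assignments that send each symbol $s$ to places of depth $\lambda(s)$, give each spine master load $1$, and satisfy \eqref{eq:bal}. Such assignments satisfy \eqref{eq:M} automatically.

Each assignment variable occurs in the equation for its symbol and in at most one other equation, which belongs to a spine master or to \eqref{eq:bal}. All coefficients are $1$. The matrix is thus a submatrix of the incidence matrix of a bipartite graph, and is totally unimodular. The right sides are integers, so $\mathcal Q$ has integral vertices.

Every point of $\mathcal Q$ has feasible loads $a$ and value at least $F(a)$. Every feasible $a$ arises, by pouring, from a point of $\mathcal Q$ of value exactly $F(a)$. Hence the minimizers of $F$ are the loads of the points in the optimal face of $\mathcal Q$. Each vertex of this image is the image of an integral vertex.
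\end{proof}

We use two published algorithms.

\begin{proposition}\label{prop:tools}
(i) \cite[Chapter 6]{GLS} For rational polytopes with a given bound on the bit length of each defining inequality, separation and linear optimization are polynomial time equivalent. The lexicographically first optimal vertex can also be found in oracle-polynomial time.

(ii) \cite{RR} Let a convex body in $\R^N$ be given by a separation oracle and lie in the ball of radius $R$ about the origin. With high probability, a randomized algorithm finds an integer point in it or correctly reports that there is none. The time is $(\log2N)^{O(N)}$ times a polynomial in $\log R$ and the cost of the oracle.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Fix a spine and a set $A$. We minimize $F$ with only the $2|A|=O(L)$ variables $M_\lambda,C_\lambda$ required to be integers. By Lemma \ref{lem:integral}, the minimum, if it exists, is the value of a tree. It therefore lies in $[0,mn]$ and has a known denominator of $b^{O(1)}$ bits. Binary search reduces the task to $b^{O(1)}$ feasibility questions, each with an added constraint $F(a)\le\zeta$.

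For each question, the real solutions form a polytope whose dimension and inequalities have size $b^{O(1)}$. The table of $W$ gives the value of $F$ and an active affine piece in $b^{O(1)}$ time, so we can separate from this polytope. By Proposition \ref{prop:tools}(i), we can optimize over its projection $\mathcal K\subseteq[0,n]^{2|A|}$ onto the variables $M,C$, and detect whether $\mathcal K$ is empty.

The polytope $\mathcal K$ is defined by integer inequalities of $b^{O(1)}$ bits. Its Minkowski sum with a centered cube of suitable side $2^{-b^{O(1)}}$ therefore has the same integer points. If $\mathcal K\ne\emptyset$, this sum is a convex body, and part (i) provides a separation oracle for it. Part (ii) now answers the question in $(\log2L)^{O(L)}b^{O(1)}$ time.

Given optimal $M$ and $C$, part (i) finds the lexicographically first minimizer $a$. It is integral by Lemma \ref{lem:integral}. The quantities $\ell$ and $q_d$ of the corresponding tree follow from the table of $W$ in $b^{O(1)}$ time, without building the tree.

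Repeat this for every $k$, spine and set $A$. Since $\rho^2\le2^{2L}$, the local problem is solved in $3^m(\log2L)^{O(L)}b^{O(1)}$ time. Algorithm \ref{alg:search} makes $b^{O(1)}$ such calls. In all, $2^{O(b)}$ feasibility questions are asked, so repeating each $O(b)$ times makes the total failure probability less than $1/3$.

Only the final $m$ trees are built explicitly. Building them and tabulating $W$ take $n\,b^{O(1)}$ time.
\end{proof}

\appendix
\begin{center}\textbf{Deferred Proofs}\end{center}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Multiply the equations $f_k(\x^*,S_k(\x^*))=y^*$ by $2^b$, and take $x_1^*,\ldots,x_{m-1}^*$ and $2^by^*$ as the unknowns. The system is integral, and it is nonsingular by Proposition \ref{prop:known}(i). The absolute value $Q$ of its determinant is at most $m!\,2^{(m-1)b}$.

By Cramer's rule, $Q\x^*$ is integral. So every $f_k(\x^*,S)$ is a multiple of $1/(2^bQ)$, and $1/(2^bQ)\ge\delta$.

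Let $S=S_k(\x)$. The affine function $f_k(\cdot,S)-f_k(\cdot,S_k(\x^*))$ is nonpositive at $\x$ and has partial derivatives in $[-1,1]$. Its value at $\x^*$ therefore lies in $[0,\delta)$, and must be $0$. Thus $f_k(\x^*,S_k(\x))=y^*$ for every $k$. By \eqref{eq:cost}, $\mathrm{cost}(\bS(\x))=y^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vol}]
Put $\alpha=1/(4m^2)$. All sums run over $i\in\langle m-1\rangle$. Write
\[
\z=\bv_0+\textstyle\sum\mu_i(\bv_i-\bv_0),\qquad\mu_i\ge0,\quad\sum\mu_i\le1.
\]
The condition $\bu\cdot(\z-\bc)\ge0$ becomes $\sum\mu_i(1-\tau_i)\le1$. Combining the two inequalities with weights $1-\alpha$ and $\alpha$ gives
\[
\textstyle\sum\mu_i/\theta_i\le\sum\mu_i(1-\alpha\tau_i)\le1.
\]
So $\z$ lies in the new simplex.

We have $\tau_i\le1$ and $\sum\tau_i=-1$. Hence $|\tau_i|\le m$ and $\sum|\tau_i|\le2m$, so $\sum\tau_i^2\le2m^2$. Using $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$, we get
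\[
\textstyle\sum\ln(1-\alpha\tau_i)\ge\alpha-2m^2\alpha^2=1/(8m^2).
\]
Before rounding, each $\theta_i$ is at least $1/2$. Rounding therefore multiplies it by at most $1+1/(16m^3)$. The volume ratio is
\[
\textstyle\prod\theta_i\le\exp\bigl(\frac1{16m^2}-\frac1{8m^2}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:levels}]
For an essential node $v$ of $S_k(\x)$, let $w(v)\ge p_n$ be the total probability in its subtree. Optimality gives two facts.

(i) \emph{An essential master $u$ has $w(u)\le2p_1$.} This is clear for a leaf. Otherwise let $u$ have degree $d\ge1$, probability $p$ and essential child $v$. Replace $u$ and its chain by a complete node. One child is a leaf carrying the symbol of $u$, and the other carries the subtree of $v$. The value increases by at most $p-d\,w(v)$. It cannot decrease, so $w(v)\le p$ and $w(u)\le2p$.

(ii) \emph{Let $u,v$ be essential, with $v$ not a root. If $v$ is $\kappa+1$ levels deeper than $u$, where $\kappa\ge2$, then $\kappa w(v)\le w(u)$.} Put a new complete node in the position of $u$. Below it hang the old subtree of $u$ and a copy of the subtree of $v$. Then detach the original $v$. The value increases by at most $w(u)-\kappa w(v)$, and again it cannot decrease.

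Let $u_0$ be an essential master of least depth $\lambda_0$. If $\lambda_0>m$, each root has at least $2^{\lambda_0-m}$ descendants at depth $\lambda_0$. Since $n\le2^b$, this gives $\lambda_0\le m+b$.

For a lower bound, call an essential node \emph{high} if it is a root or has depth at most $\lambda_0+2$. There are at most $2^{\lambda_0+3}+m$ high nodes. By (i) and (ii), every other essential node $v$ has $w(v)\le p_1$.

Charge each symbol off the spine to the nearest high node at or above it. A high node receives at most two subtrees of non-high nodes, or one such subtree and its own symbol. So it receives probability at most $2p_1$. The spine carries at most $mp_1$. Since $p_1\le\rho/n\le\rho2^{-m}$, we obtain
\[
2^m\le\rho\,(2^{\lambda_0+4}+3m).
\]
Hence either $2^m\le\rho2^{\lambda_0+5}$, or $2^m\le6m\rho\le12\rho2^{m/2}$. In both cases
\begin{equation}\label{eq:range}
m-2\log\rho-8\le\lambda_0\le m+b.
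\end{equation}

For $j=1,2,\ldots$, let $u_j$ be an essential node of least depth $\lambda_j>\max(m,\lambda_{j-1}+2)$, as long as one exists. Let $u_r$ be the last node chosen, where $r=0$ is possible. For $j\ge1$, the node $u_j$ is not a root, and $\kappa_j=\lambda_j-\lambda_{j-1}-1\ge2$. By (i) and (ii),
\[
\kappa_1\cdots\kappa_r\le w(u_0)/w(u_r)\le2\rho.
\]
In particular $r\le\log2\rho$. Every essential node of depth at least $\lambda_0$ has its depth in
\[
A=\{\lambda:\lambda_0\le\lambda\le m\}\cup\bigcup_{j=0}^r\{\lambda_j,\lambda_j+1,\lambda_j+2\},
\]
and all shallower essential nodes are complete.

List this set for every $\lambda_0\ge0$ satisfying \eqref{eq:range} and every sequence of integers $\kappa_j\ge2$ with product at most $2\rho$. Each listed set obeys the stated size bounds. Each sequence has $(2\rho/\prod_j\kappa_j)^2\ge1$, so the number of sequences is at most
\[
(2\rho)^2\sum_{r\ge0}\Bigl(\sum_{\kappa\ge2}\kappa^{-2}\Bigr)^r\le12\rho^2.
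\]
Depth-first search generates them within the stated time.
\end{proof}

\end{document}
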